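# Approximation Schemes for the k-Tree Cover Problem with Few Trees in Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the k-Tree Cover Problem, the terminals of an $n$-point metric space have to be covered by $k$ possibly overlapping trees, and the largest tree cost is to be minimized. For every fixed $\epsilon>0$, we turn any $\alpha$-approximation algorithm for the Steiner Tree Problem into an $(\alpha+\epsilon)$-approximation algorithm for this problem that takes $2^{k^{1+o(1)}}n^{O(1)}$ steps. If all points are terminals, the ratio is $1+\epsilon$ in every metric. For each $\gamma>0$, this gives a polynomial time approximation scheme for $k\le(\log n)^{1-\gamma}$, while under the Exponential Time Hypothesis there is none for $k\le(\log n)^{1+\gamma}$.

## 1 Introduction

An instance of the k-Tree Cover Problem consists of a metric space $(V,c)$ with $n$ points, a terminal set $S\subseteq V$ and a number $k$. One looks for $k$ trees that together contain $S$ and whose largest cost is minimum. The trees may share points and edges. In the rooted version, each tree must also contain a prescribed root.

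For $S=V$, Even et al. [EGKRS04] obtained ratio $4+\epsilon$ for both versions (see also [AHL06]). Khani and Salavatipour [KS14] improved the unrooted ratio to 3. Ratios below $3/2$ are NP-hard to achieve when $k$ is part of the input [XW10].

Hauptmann, Kühl, Schmied and Viehmann [HKSV] study approximation schemes for this problem on dense and on geometric instances. The schemes for related min-max tour problems also restrict the metric, to Euclidean space with fixed $k$ [MM21] or to trees [BP19]. To our knowledge, no approximation scheme was known for general metrics, even for $k=2$.

We show that no assumption on the metric is needed when there are few trees. Our algorithm handles both versions and runs in time
$$2^{O_\epsilon(k\log^{\kappa}(2k))}\cdot n^{O(1)},\qquad \kappa=O(1/\epsilon^2).$$
Its ratio is $1+\epsilon$ if $S=V$. For arbitrary $S$, it calls an $\alpha$-approximation algorithm for the Steiner Tree Problem in the same metric and has ratio $\alpha+\epsilon$. Since the case $k=1$ is the Steiner Tree Problem, the two problems have the same approximation threshold for $k\le(\log n)^{1-\gamma}$. Under the Exponential Time Hypothesis (ETH), the dependence on $k$ is optimal up to the polylogarithmic factor in the exponent.

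| Instances | Earlier ratio (any $k$) | This paper, $k\le(\log n)^{1-\gamma}$ |
|---|---|---|
| any metric, $S=V$, unrooted | 3 [KS14] | PTAS |
| any metric, $S=V$, rooted | $4+\epsilon$ [EGKRS04] | PTAS |
| any metric, any $S$ | constant | $\alpha+\epsilon$, e.g. $\ln 4+\epsilon$ |
| planar graph metric, any $S$ | constant | PTAS |

Table 1: Polynomial time results, for any fixed $\gamma>0$.

The proof divides an arbitrary instance into a part that behaves geometrically and a part that is dense. Where an optimum solution is short compared with the diameter of a cluster, the cluster can be split by cutting few edges, and dynamic programming applies. Where it is long, we cover the cluster with Steiner trees and share these among the $k$ trees. An averaging argument finds a density threshold for which this change costs little in total. A rebalancing step then makes it cost little for each single tree.

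Several ideas come from earlier work. Dynamic programming over portals is due to Arora [A98]. Bartal, Gottlieb and Krauthgamer [BGK16] separate sparse from dense regions in doubling metrics. The closest result for general metrics is the reduction of Path TSP and its bounded-interface generalizations to TSP by Traub, Vygen and Zenklusen [TVZ20], and our sequence of thresholds plays the role of their boosting rounds. Their objective is the total length, and their exponent of $n$ grows with the size of the interface.

Section 2 collects tools and notation. Section 3 proves a structure theorem, and Section 4 turns it into an algorithm. Section 5 contains the lower bound.

## 2 Preliminaries

### 2.1 Tools

For $U\subseteq V$, let $\mathrm{st}(U)$ be the least cost of a tree containing $U$. Let $\mathrm{mst}(U)\le2\,\mathrm{st}(U)$ be the least cost of a tree with vertex set $U$. Logarithms are binary. We use three known results.

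- **(T1)** [DW71] A tree of cost $\mathrm{st}(U)$ containing $U$ can be found in time $3^{|U|}n^{O(1)}$.
- **(T2)** [BD97] For every integer $t\ge1$, there is a connected hypergraph on $U$ whose hyperedges $Z$ have at most $2^t$ elements and satisfy $\sum_Z\mathrm{st}(Z)\le(1+1/t)\,\mathrm{st}(U)$.
- **(T3)** [LST90] Suppose items of size at most $s$ are fractionally assigned to bins. Then each item can be given to one bin that held a positive fraction of it, so that no load grows by more than $s$.

A *hypertree* is a hypergraph whose incidence graph is a tree. The next lemma is a version of the usual tree splitting (cf. [EGKRS04]).

**Lemma 2.1.** *Let $\tau>0$, and consider a hypertree of total weight $W$ whose hyperedges have at most $h$ elements. In polynomial time one can set aside at most $W/\tau$ hyperedges and divide the others among at most $1+hW/\tau$ connected pieces, each of weight at most $2\tau$. A piece may be a single vertex. Every vertex lies in a piece, and at most $W/\tau$ vertices lie in several.*

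*Proof.* Root the incidence tree at a vertex. While its weight exceeds $\tau$, take a deepest node $v$ whose subtree weighs more than $\tau$.

If $v$ is a vertex, remove child subtrees of total weight in $(\tau,2\tau]$. Together with $v$ they form a piece. If $v$ is a hyperedge, remove its subtree, set $v$ aside and make each child subtree a piece.

There are at most $W/\tau$ steps, and what remains is the last piece. Only the vertices chosen as $v$ can lie in several pieces. ∎

We also need the random partition of Calinescu, Karloff and Rabani [CKR05].

**Lemma 2.2.** *If $C\subseteq V$ is covered by $\nu$ balls of radius $r/4$, then $C$ has a random partition into sets of diameter at most $r$ that separates each $Z\subseteq C$ with probability at most $4(1+\ln\nu)\,\mathrm{diam}(Z)/r$.*

*Proof.* Order the centers randomly and draw $R$ uniformly from $[r/4,r/2]$. Assign each point to the first center within distance $R$. The set $Z$ is separated only if the first ball meeting $Z$ does not contain it. For this ball to belong to the $j$-th closest center to $Z$, the radius must lie in an interval of length $\mathrm{diam}(Z)$, and the center must precede the $j-1$ closer ones. This has probability at most $4\,\mathrm{diam}(Z)/(rj)$. Now sum over $j$. ∎

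### 2.2 Parameters and the Guide Tour

We add all prescribed roots to $S$, and we assume $\alpha\le2$ and $OPT>0$. If $e$ is the longest edge of an optimum solution, then $c(e)\le OPT\le n\,c(e)$. By trying $O(n^2\log n)$ scaling factors and keeping the best result, we may therefore assume $1/2<OPT\le1$.

Let $\tau=\Theta(\epsilon)$ be a sufficiently small fraction of $\epsilon\le 1$, with $1/\tau$ an integer. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. Put
$$h=2^{1/\tau},\qquad \Delta=\tau^2/h,\qquad r_i=2^{1-i}\Delta,\qquad I=\lceil\log(4kn)\rceil,\qquad J=1/\tau^2,$$
$$q_j=\frac{100k}{\Delta^2}\,(h\lambda^3)^j,\qquad N=q_{J+1}.$$
Here $\lambda$ is the least integer with $\lambda\ge2/\tau^2$ and $2^\lambda\ge(NI)^{20}$. Since $N$ is a polynomial in $\lambda$ of degree $3J+3$, we have
$$\lambda=O_\epsilon(\log(kI)),\qquad N=O_\epsilon(k\lambda^{3J+3}).\tag{1}$$
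Each of $k,h,\lambda,1/\Delta$ is at most $N$. This justifies the estimates below in which a factor $2^{-\lambda}$ absorbs a product of these quantities.

Let $\Gamma$ be the minimum spanning tree of $S$, with ties broken by a fixed order. An edge is *short* if it costs at most $\Delta$, and *long* otherwise. Write $c_\Delta=\min(c,\Delta)$.

The *guide tour* is a walk that traverses every edge of $\Gamma$ twice, regarded as a sequence of terminals. The *position* of an entry is the $c_\Delta$-length of the walk up to that entry. A stretch whose positions differ by less than $\Delta$ uses no long edge.

An *$\ell$-block* is a nonempty set consisting of all entries with positions in an interval $[jr_\ell,(j+1)r_\ell)$, where $j$ is an integer. For $\ell\ge1$ it is a walk of cost less than $r_\ell$. A *run* of $C\subseteq S$ is a maximal stretch of consecutive entries in $C$.

## 3 The Structure Theorem

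The constructions in this section depend on an optimum solution $T_1^*,\dots,T_k^*$. The algorithm does not carry them out. We may assume that each $T_a^*$ contains a terminal $\rho_a$, which is its root if one is prescribed.

### 3.1 Pieces and Links

Apply (T2) with $t=1/\tau$ to the terminals of $T_a^*$. By passing to a spanning tree of the incidence graph and dropping singleton hyperedges, we obtain a hypertree with fewer than $n$ hyperedges. If $S=V$, we instead take $T_a^*$ itself as the hypertree. Give each hyperedge $Z$ the weight $w(Z)=\mathrm{st}(Z)$. The total weight is at most $(1+\tau)OPT\le2$.

Lemma 2.1 divides this hypertree into at most $3h/\tau$ *pieces of $a$*. A terminal is *special for $a$* if it is $\rho_a$, lies in a hyperedge that was set aside, or lies in several pieces of $a$. There are at most $4h/\tau$ such terminals. By connectivity, every piece contains one.

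For a piece $P$, put $b(P)=3w(P)+\Delta$. Then
$$b(P)\le7\tau,\qquad\sum_{P\text{ of }a}b(P)\le7.\tag{2}$$

There are two kinds of *links*. The *tree links* are the hyperedges of the pieces. The *guide links* are the short edges of $\Gamma$, weighted by their cost. Counted with multiplicity, there are at most $2kn$ links. Each satisfies $\mathrm{diam}(Z)\le w(Z)\le h\,\mathrm{diam}(Z)$.

**Lemma 3.1.** *We have $c_\Delta(\Gamma)\le5k$. Moreover, the weights of all links can be fractionally charged to pieces so that each $P$ receives at most $b(P)$. A tree link is charged to its own piece, and a guide link only to pieces containing one of its ends.*

*Proof.* Let $\mathcal P$ be a set of pieces and $U$ the set of their terminals. The edges of $\Gamma$ inside $U$ belong to the minimum spanning tree of $U$, which is also minimum for $c_\Delta$. Spanning each piece and then joining the pieces shows that its $c_\Delta$-cost is at most $\sum_{P\in\mathcal P}(2w(P)+\Delta)$. Taking all pieces gives the first claim.

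Now give each piece $P$ capacity $2w(P)+\Delta$ for guide links. A guide link that can be charged only to members of $\mathcal P$ has both ends in $U$. Thus the same bound is Hall's condition for the required fractional assignment. ∎

For $C\subseteq S$, let $\mu(C)$ be the total weight of the links contained in $C$. Let $\mu(P,C)$ be the part of it charged to $P$. If $\mu(P,C)>0$, then $P$ has a terminal in $C$. By (2) and Lemma 3.1, $\mu(S)\le7k$, and $\Gamma$ has at most $5k/\Delta$ long edges.

### 3.2 Hierarchical Decomposition

We build a hierarchy of *clusters*. The only cluster of level 0 is $S$. A cluster $C$ of level $i\ge1$ has diameter at most $r_i$. The *density* of a cluster of level $i$ is $\mu(C)/r_i$. On levels 0 and 1 it is at most $q_0$.

A link is *cut at level $i$* if it is contained in a cluster of level $i$ that is split, but in none of its children. Long edges of $\Gamma$ are not links, but we also say that they are cut at level 0.

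A cluster $C$ of level $i$ is *spoiled* if one of the following holds:

- **(S1)** $i=I$;
- **(S2)** $C$ meets a link that was cut at a level at most $i-\lambda$;
- **(S3)** $i>\lambda$, and some terminal within distance $r_i$ of $C$ lies outside the ancestor of $C$ of level $i-\lambda$.

We split every cluster that is not spoiled and has density at most $q_J$. For a cluster $C$ of level $i$, the split is random and has two properties:

- **(P1)** it cuts at most $\lambda\mu(C)/r_i$ links;
- **(P2)** it separates any given $Z\subseteq C$ with probability at most $\lambda\,\mathrm{diam}(Z)/r_i$.

We check by induction on the level that such splits exist. Let $\partial(C)$ count the links that meet $C$ without being contained in it. The parent of $C$ is not spoiled, so these links were cut in ancestors of levels $i-\lambda,\dots,i-1$. Hence (P1) gives
$$\partial(C)\le\lambda^2q\quad\text{if all proper ancestors of $C$ have density at most }q.\tag{3}$$
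This always applies with $q=q_J$. So $C$ has at most $1+5k/\Delta+\partial(C)\le2\lambda^2q_J$ runs. For $i\ge1$ their total length is at most $2\mu(C)$, and therefore
$$C\text{ meets at most }2\mu(C)/r_\ell+4\lambda^2q_J\text{ of the $\ell$-blocks}.\tag{4}$$

A cluster that is to be split thus meets at most $N$ of the $(i+3)$-blocks. This also holds for $i=0$, because all positions are at most $10k$. Apply Lemma 2.2 with $r=r_{i+1}$. Since $16(1+\ln N)\le\lambda$, it separates $Z$ with probability at most $\lambda\,\mathrm{diam}(Z)/(2r_i)$. By Markov's inequality, (P1) holds with probability at least $1/2$. Conditioning on (P1) gives (P2).

**Lemma 3.2.** *For some outcome of the splits, the sum of $\mu(C)$ over all spoiled clusters is at most $3\tau$.*

*Proof.* The clusters of type (S1) contribute at most $2kn\cdot hr_I\le\tau$.

Consider a cluster of level $i$ and type (S2). Its parent was split. So it meets a link cut at level exactly $i-\lambda$, and its weight is at most $2q_Jr_i$. At most $7k\lambda/r_{i-\lambda}$ links are cut at that level, and each meets at most $h$ clusters of level $i$. The total contribution is at most $14Ihk\lambda q_J2^{-\lambda}\le\tau$.

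For (S3), fix a link and one of its terminals $u$. Suppose the link lies in a cluster of level $i$ and type (S3). Then the set of terminals within distance $2r_i$ of $u$ was first separated at a level $\ell<i-\lambda$. By (P2), this has probability at most
$$\sum_{\ell<i-\lambda}4\lambda r_i/r_\ell\le4\lambda2^{-\lambda}.$$
The expected contribution is thus at most $28kI\lambda2^{-\lambda}\le\tau$. ∎

Fix such an outcome. We record two further consequences of (P1). First, the children of a cluster together have at most $2\lambda^2q_J+2\lambda q_J+10k/\Delta\le N$ runs. In particular, there are at most $N$ children.

Second, every run on level $i$ begins at the start of the tour or after an edge cut at an earlier level. So there are at most $1+10k/\Delta+14k\lambda/r_i$ clusters of level $i$, and
$$\sum_C r_{\mathrm{level}(C)}=O(k\lambda I).\tag{5}$$

### 3.3 Dense Clusters

The clusters of level 1 are called *cells*. Each cell $A$ gets its own density threshold.

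For $0\le j\le J$, let $\mathcal H_j$ be the set of topmost clusters below $A$ with density greater than $q_j$. Put $M_j=\sum_{C\in\mathcal H_j}\mu(C)$. Since $\mu(A)\ge M_0\ge\dots\ge M_J\ge0$, some $j<J$ satisfies
$$M_j-M_{j+1}\le\tau^2\mu(A).\tag{6}$$
Prune the hierarchy below the members of this $\mathcal H_j$, and call them *dense leaves*. After all cells have been treated, the leaves partition $S$, and every leaf that is not dense is spoiled.

A *mark* is a pair $(P,u)$, where $P$ is a piece of some $a$ and $u$ is a terminal of $P$, such that $u$ is special for $a$ or lies in a tree link of $P$ that is contained in no leaf. A leaf $C$ carries at most $q_0+h\,\partial(C)$ marks.

Inside a leaf $C$ we use two kinds of connected components.

- A *group* is a component of the hypergraph on $C$ formed by all links contained in $C$.
- A *fragment* of $P$ is a component of the hypergraph formed by the terminals of $P$ in $C$ and the tree links of $P$ contained in $C$.

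Every fragment, and every run of $C$, lies in one group. For a fragment $\Phi$ of $P$, let $w(\Phi)$ be the weight of its links, and let $Y_\Phi$ be the set of its terminals $u$ for which $(P,u)$ is a mark. This set is nonempty, because $P$ is connected and contains a special terminal.

For a group $K$, let $Y_K$ be the union of the sets $Y_\Phi$ over all fragments in $K$. Define
$$g(K)=\mathrm{mst}(Y_K)+\sum_{\Phi\subseteq K}w(\Phi),\qquad x(K)=\mathrm{mst}(Y_K)+\sum_{\Phi\subseteq K}\mathrm{st}(Y_\Phi).$$
Every terminal lies in a fragment, which gives the following fact.

**(G)** Some connected graph of cost at most $g(K)$ contains $K$. If $S=V$, its vertex set can be taken to be exactly $K$.

We will cover $K$ by a new tree and keep from each fragment only the connection between its marks. The extra cost of this change is $x(K)$. Always $x(K)\le3\mu(K)$. The next lemma gives a much better bound for dense leaves.

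**Lemma 3.3.** *For each cell $A$, the sum of $x(K)$ over the groups in dense leaves below $A$ is at most $6\tau^2\mu(A)$.*

*Proof.* Let $j$ be as in (6), and let $C\in\mathcal H_j$. By (3), the number of marks in $C$ is at most $2h\lambda^2q_j\le\tau^2q_{j+1}$.

Let $C_1,C_2,\dots$ be the members of $\mathcal H_{j+1}$ at or below $C$ in the unpruned hierarchy. By their density,
$$\delta:=\sum_t\mathrm{diam}(C_t)\le\mu(C)/q_{j+1}.$$
Call a link contained in $C$ *outer* if it is contained in no $C_t$.

Let $Y$ be a set of terminals of a group or fragment in $C$. We claim that $\mathrm{st}(Y)$ is at most $|Y|\delta$ plus the weight of the outer links of that group or fragment. Join each point of $Y$ to a fixed point of $Y$ by a sequence of terminals in which neighbours share a link of the group or fragment. For each $t$ in turn, replace the portion between the first and last visit to $C_t$ by a direct edge. In the resulting sequence, at most one step lies inside each $C_t$, and every other step belongs to an outer link. Buy each outer link once and the steps inside the $C_t$ separately for each sequence. This proves the claim.

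Distinct groups have no link in common, and neither do distinct fragments. Using $\mathrm{mst}\le2\,\mathrm{st}$, we obtain
$$\sum_{K\subseteq C}x(K)\le3\Big(\mu(C)-\sum_t\mu(C_t)\Big)+3\tau^2q_{j+1}\delta.$$
The last term is at most $3\tau^2\mu(C)$. Sum over $C\in\mathcal H_j$ and apply (6). ∎

### 3.4 Rebalancing

Lemma 3.3 bounds only the total extra cost in a cell, and this cost may fall on a few trees. We now spread it.

For a piece $P$, let $P^\circ$ be the hypergraph consisting of the sets $Y_\Phi$ of its fragments and its tree links that are contained in no leaf. It is a connected hypergraph on the marked terminals of $P$. Its weight $w(P^\circ)=\sum_{Z\in P^\circ}\mathrm{st}(Z)$ is at most $w(P)$.

Put $m(P,K)=\mathrm{mst}(Y_K)\,\mu(P,K)/\mu(K)$. If $\mu(K)=0$, then $K$ is a single terminal and we put $m(P,K)=0$. With sums over the fragments of $P$ in $K$, define
$$y(P,K)=m(P,K)+\sum_\Phi w(\Phi),\qquad x(P,K)=m(P,K)+\sum_\Phi\mathrm{st}(Y_\Phi).$$
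We call $y(P,K)$ the *share* of $P$ in $K$. Both numbers vanish unless $P$ has a mark in $K$. Summed over $P$, they give $g(K)$ and $x(K)$. Moreover,
$$\sum_Ky(P,K)\le3b(P),\qquad w(P^\circ)+\sum_Ky(P,K)=w(P)+\sum_Kx(P,K).\tag{7}$$

Let $\xi(P,A)$ be the sum of $x(P,K)$ over the groups in dense leaves below the cell $A$, and let $\xi(P)=\sum_A\xi(P,A)$. Call $P$ *bad* if $\xi(P)>\tau b(P)$.

Regard each bad piece as an item of size $b(P)$. Write $\mu_a(A)=\sum_{P'\text{ of }a}\mu(P',A)$, and assign to index $a$ the fraction
$$\sum_{A:\ \xi(P,A)>0}\frac{\xi(P,A)}{\xi(P)}\cdot\frac{\mu_a(A)}{\mu(A)}$$
of $P$. These fractions sum to 1. By Lemma 3.3 and (2), the load of $a$ is at most
$$\frac1\tau\sum_A6\tau^2\mu_a(A)\le42\tau.$$
By (T3), we can give each bad piece to a single index so that all loads are at most $49\tau$. If $P$ is given to $a$, some cell contains both a mark of $P$ and a mark of a piece of $a$. Their terminals form a *joining pair*, at distance at most $\Delta$.

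Let $\mathcal Z_a$ be the hypergraph consisting of

- the hyperedges of $a$ that were set aside,
- $P^\circ$ for every piece $P$ of $a$, and
- a copy of $P^\circ$ and the joining pair for every bad piece $P$ given to $a$.

We call its hyperedges *connectors*. Special terminals are marked in every piece of $a$ that contains them. Hence $\mathcal Z_a$ is connected and contains $\rho_a$.

The shares of a bad piece go to the index that receives it. The shares of any other piece stay with its own index. Let $y_a(K)$ be the resulting total share of $a$ in $K$.

We bound the weight of the connectors of $a$ plus its shares, using (7).

- Its original hypertree accounts for $(1+\tau)OPT$.
- In dense leaves, its pieces that are not bad add at most $7\tau$.
- The other leaves add at most $9\tau$, by Lemma 3.2 and $x(K)\le3\mu(K)$.
- Its own bad pieces add nothing.
- Each received piece adds at most $w(P)+\Delta+3b(P)\le4b(P)$, for a total of at most $196\tau$.

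Finally, fix a cluster $C$, and sum $|Z\cap C|$ over all connectors $Z$ that are contained in no child of $C$. Hyperedges that were set aside and joining pairs contribute at most $2q_0$. Each $P^\circ$ is used at most twice. So tree links contribute at most $2h(\lambda^2+\lambda)q_J$, by (3) and (P1). The sets $Y_\Phi$ contribute only if $C$ is a leaf, and then at most $2(q_0+h\lambda^2q_J)$. The sum is at most $10h\lambda^2q_J\le N-k$. We have proved the following.

**Theorem 3.1 (Structure Theorem).** *The hypergraphs $\mathcal Z_a$ are connected, contain $\rho_a$, and have the following properties.*

1. *Every group $K$ meets a connector, and $\sum_ay_a(K)=g(K)$. If $y_a(K)>0$, then $K$ meets a connector of $\mathcal Z_a$.*
2. *For every $a$, we have $\sum_{Z\in\mathcal Z_a}\mathrm{st}(Z)+\sum_Ky_a(K)\le OPT+O(\tau)$.*
3. *For every cluster $C$, the sum of $|Z\cap C|$ over all $a$ and all $Z\in\mathcal Z_a$ contained in no child of $C$ is at most $N-k$.*

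## 4 Dynamic Programming

The algorithm does not know the hierarchy. It works with a family of subproblems that is computed from the guide tour alone and contains a rounded description of every cluster.

### 4.1 Subproblems

For $v\in S$ and $1\le i\le I$, let $W(v,i)$ be the set of $(i+2\lambda)$-blocks that contain a terminal within distance $2r_i$ of $v$. Let $W(v,0)$ be the set of all $2\lambda$-blocks. Such a set is a *window* if it has at most $2^{4\lambda}$ blocks.

The *portals* of a window are the first terminals of its blocks. A *segment* of a window is the set of terminals on the tour from the first entry of one of its blocks to the last entry of one of its blocks.

**Subproblem.** A subproblem in a window consists of a union $D$ of at most $N$ segments and a list of pairs $(a,U)$. Here $a\in\{1,\dots,k\}$, each $U$ is a nonempty set of portals, and the sizes $|U|$ sum to at most $2N$.

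**Solution.** A tuple $F=(F_1,\dots,F_k)$ of edge sets *solves* the subproblem if, for every listed pair $(a,U)$, the set $U$ lies in one component of $(V,F_a)$, and these components together contain $D$.

We start from two kinds of *elementary tuples* in each window.

- **(E1)** For a set of at most $N$ portals, compute an optimum Steiner tree by (T1), and put it into one $F_a$.
- **(E2)** For a union $U$ of at most $N$ segments, let $T(U)$ be the output of the Steiner tree algorithm. If $S=V$, take a minimum spanning tree of $U$ instead and put $\alpha=1$. Skip $U$ if $c(T(U))>3k$.

  If $c(T(U))\le\tau$, the whole tree is one *packet*. Otherwise, apply Lemma 2.1 to the edges of $T(U)$. The packets are the pieces that meet $U$, and there are at most $3c(T(U))/\tau\le N$ of them.

  For each packet choose an index $a$ and a portal $p$. Put the packet into $F_a$, together with a cheapest edge from it to $p$ if it does not contain $p$.

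There are $nI\cdot2^{O(\lambda N)}$ subproblems and elementary tuples.

### 4.2 The Algorithm

Let $d=3N(I+1)$ and $\theta=\tau/(dn)$. The *type* of $F$ is the vector with entries $\lfloor\log_{1+\tau/d}(c(F_a)+\theta)\rfloor$.

To *trim* a set of tuples, first delete those with some $c(F_a)>3$. Then, for each subproblem and each type, keep one solution of that type if there is one.

**Algorithm Metric-k-Tree-Cover**

*Input:* $(V,c)$, $S$, $k$, $\epsilon$ and possibly roots, scaled as in Section 2.2.

*Output:* $k$ trees covering $S$.

1. Compute the guide tour, the subproblems and the elementary tuples.
2. Let $\mathcal F$ be the set of elementary tuples, and trim it.
3. Repeat $d$ times: replace $\mathcal F$ by the set of componentwise unions $F\cup F'$ with $F,F'\in\mathcal F$, and trim it.
4. For each $F\in\mathcal F$ and each subproblem with $D=S$ and list $(1,\{u_1\}),\dots,(k,\{u_k\})$ that $F$ solves, form a cover. Tree $a$ spans the component of $u_a$ in $F_a$, with an edge from $u_a$ to its prescribed root if needed.
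5. Return the best of these covers.

### 4.3 Analysis

We first round the objects of Section 3 to elementary tuples. We then show that the algorithm can combine them.

**Windows.** Let $C$ have level $i$, and let $v\in C$. We claim that $W(v,i)$ is a window. If $i\le\lambda+1$, the whole tour has at most $1+10k2^{3\lambda}/\Delta\le2^{4\lambda}$ of the $(i+2\lambda)$-blocks.

Otherwise, the parent of $C$ does not satisfy (S3). So all terminals within distance $2r_i$ of $v$ lie in the ancestor of level $i-1-\lambda$. By (4), this ancestor meets at most $2q_J2^{3\lambda+1}+4\lambda^2q_J\le2^{4\lambda}$ blocks. We fix one such window for $C$.

For $u\in S$, let $p_i(u)$ be the first terminal of the $(i+\lambda)$-block containing the first occurrence of $u$. Then $c(u,p_i(u))<2^{-\lambda}r_i$. For $u\in C$, both $p_i(u)$ and $p_{i+1}(u)$ are portals of the window of $C$.

**Rounded clusters.** Consider a step of the tour that starts at position $t$ and uses an edge cut at level $\ell$. Its *breakpoint* is the least multiple of $r_{\ell+2\lambda}$ greater than $t$. The two ends of the tour have breakpoints $0$ and $\infty$.

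Suppose the steps bounding a run of $C$ have breakpoints $t_0$ and $t_1$. The *rounded run* consists of the entries with positions in $[t_0,t_1)$, and may be empty. Let $D(C)$ be the set of terminals in the rounded runs of $C$. For a group $K$, define $D(K)$ likewise from the runs that lie in $K$.

A rounded run contains no entry before the original run. A short edge leaving $C$ was cut at a level at least $i-\lambda$, and no rounded run extends across a long edge that leaves $C$. So a rounded run extends at most $r_{i+\lambda}$ beyond the original run. It follows that the nonempty rounded runs of $C$ and of its children are segments of the window of $C$.

We have $D(S)=S$. If $C$ is not a leaf, then
$$D(C)\subseteq\bigcup_{C'\text{ child of }C}D(C').\tag{8}$$
Indeed, suppose a run of $C$ is divided into runs of children with successive breakpoints $t_0,\dots,t_z$. The intervals $[t_{j-1},t_j)$ cover $[t_0,t_z)$, even if the $t_j$ are not increasing. For a leaf, $D(C)$ is the union of the sets $D(K)$.

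**Ports and connectors.** Place each connector at the lowest cluster containing it. Add to each $\mathcal Z_a$ a connector $\{\rho_a\}$, placed at the top cluster $S$.

A *port* is a triple $(a,u,C)$ such that $u\in C$ lies in a connector of $\mathcal Z_a$ placed at or above $C$. Its *location* is $p_i(u)$, where $i$ is the level of $C$. By Theorem 3.1(3), each cluster has at most $N$ ports and at most $N$ connectors placed at it.

We associate with $C$ the following tuples of kind (E1).

- For each $Z\in\mathcal Z_a$ placed at $C$, take an optimum Steiner tree for $p_i(Z)$ in $F_a$. It *joins* the ports $(a,u,C)$ with $u\in Z$.
- For each port $(a,u,C)$ with $u$ in a child $C'$, take the edge between $p_i(u)$ and $p_{i+1}(u)$ in $F_a$, which is empty if they coincide. It *joins* $(a,u,C)$ and $(a,u,C')$.

Since $\mathcal Z_a$ is connected, these joins connect all ports with index $a$.

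**Groups.** Let $K$ be a group in a leaf $C$ of level $i$. For each run in $K$, with positions from $t$ to $t'$, take all $(i+\lambda)$-blocks whose intervals meet $[t,t'+r_{i+\lambda}]$. Let $U_K$ be the set of their terminals.

This set is a union of at most $N$ segments and has diameter at most $2\Delta$. It contains $K$, $D(K)$ and $p_i(K)$. It arises from $K$ by attaching walks of total cost $e_K$, at most $3r_{i+\lambda}$ for each run. By (G),
$$c(T(U_K))\le\alpha\,(g(K)+e_K).$$
This also holds for the minimum spanning tree when $S=V$, because the graph from (G) together with the walks then has vertex set exactly $U_K$.

The numbers $e_K$, the edges between levels and the movement of connectors to portals add at most $6N2^{-\lambda}r_i$ for each cluster of level $i$. By (5), these rounding costs sum to $O(\tau)$ over the whole hierarchy. Together with Theorem 3.1, this gives $c(T(U_K))\le3k$.

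Define the size of a packet of $T(U_K)$ as its cost, plus $2\Delta$ if Lemma 2.1 was applied. The size pays for the packet and its connection to any portal in $U_K$. Each size is at most $3\tau$, and the sizes sum to at most $(1+6\tau)c(T(U_K))$.

Assign the fraction $y_a(K)/g(K)$ of every packet of $K$ to $a$. If $g(K)=0$, use any index whose connectors meet $K$. Apply (T3) to the packets of all groups at once. If a packet of $K$ goes to $a$, then by Theorem 3.1(1) there is a port $(a,u,C)$ with $u\in K$. Attach the packet to its location. This gives one tuple of kind (E2) for each group, which we associate with $C$. It uses these ports but joins none of them.

By Theorem 3.1(2), the total cost of all chosen tuples in coordinate $a$ is at most
$$\sum_{Z\in\mathcal Z_a}\mathrm{st}(Z)+(1+6\tau)\alpha\sum_Ky_a(K)+O(\tau)\le\alpha\,OPT+O(\tau).\tag{9}$$

**Order of combination.** Arrange the chosen tuples as the leaves of a binary tree. For each cluster, combine the results of its children and its own tuples one at a time. There are at most $3N$ of these. So the binary tree has height at most $d$ and at most $dn$ leaves.

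We attach a subproblem to each node of the binary tree. A port used by a tuple below the node is *open* if it is also used by a tuple not below the node, or if it is one of the top ports $(a,\rho_a,S)$. The joins below the node divide the ports used there into classes. Each class contains an open port, since all ports with the same index are connected in the end. For each class, list its index $a$ and the set $U$ of locations of its open ports.

The set $D$ is empty for a tuple of kind (E1), and is $D(K)$ for the tuple of a group $K$. At an inner node it is the union of the two sets below. At the last node of a cluster $C$, we replace it by its subset $D(C)$, using (8).

While $C$ is processed, the open ports are among its own ports and the child ports joined to them. Hence there are at most $2N$. The set $D$ consists of at most $N$ rounded runs. Thus every node carries a valid subproblem, and every chosen tuple solves the subproblem of its node.

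Now let $F$ and $F'$ be arbitrary solutions of the subproblems at the two children of a node. A class of the node is a union of classes of the children, chained together by ports that are open on both sides. So the locations of their open ports lie in one component of $F_a\cup F'_a$. It follows that $F\cup F'$ solves the subproblem of the node.

**Approximation ratio.** Consider a node with $m$ tuples below it, of total cost $\sigma_a$ in coordinate $a$. Let $t\le d$ be at least its height. By induction on $t$, after $t$ rounds $\mathcal F$ contains a solution $F$ of its subproblem with
$$c(F_a)+\theta\le(1+\tau/d)^{t+1}(\sigma_a+m\theta)\quad\text{for all }a.$$
Indeed, the left side is subadditive under unions, and each trimming loses a factor of at most $1+\tau/d$. By (9) and $m\theta\le\tau$, the right side is less than 3, so the cost limit deletes none of these solutions.

The subproblem at the top has $D=S$ and the list $(a,\{p_0(\rho_a)\})$, $a=1,\dots,k$. The edges added in Step 4 cost at most $\tau$ each. Since $OPT>1/2$, every returned tree costs at most $(\alpha+O(\tau))OPT\le(\alpha+\epsilon)OPT$.

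**Running time.** There are $2^{O(\lambda k)}$ types. The algorithm therefore takes $2^{O(\lambda N)}n^{O(1)}$ steps for each scaling factor. By (1),
$$\lambda N=O_\epsilon(k\log^\kappa(kI)),\qquad\kappa=3J+4.$$
If $k\ge\sqrt{\log n}$, then $\log(kI)=O(\log(2k))$. Otherwise, $\lambda N\le\log n+O_\epsilon(1)$. This proves our main result.

**Theorem 4.1.** *Let $0<\epsilon\le1$. There is a deterministic algorithm for the rooted and the unrooted k-Tree Cover Problem in arbitrary finite metrics that runs in time $2^{O_\epsilon(k\log^\kappa(2k))}\,n^{O(1)}$, where $\kappa=O(1/\epsilon^2)$ and the exponent of $n$ is an absolute constant. It has the following guarantees.*

- *(a) If $S=V$, its approximation ratio is $1+\epsilon$.*
- *(b) For arbitrary $S$, its ratio is $\alpha+\epsilon$, given an $\alpha$-approximation algorithm for the Steiner Tree Problem in $(V,c)$. Each call to that algorithm counts as one step.*

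The Steiner Tree Problem has a $(\ln4+\epsilon)$-approximation in general metrics [BGRS13] and a PTAS in planar graphs [BKM09]. This gives the entries of Table 1.

**Corollary 4.2.** *Fix $\gamma>0$ and consider instances with $k\le(\log n)^{1-\gamma}$. The rooted and the unrooted k-Tree Cover Problem have a PTAS if $S=V$, a PTAS in planar graph metrics for any $S$, and a polynomial time $(\ln4+\epsilon)$-approximation in general.*

## 5 A Lower Bound

The factor $3/2$ below is the known bound of [XW10]. We use a standard gadget (cf. [DF85]) and keep track of the size of $k$. Under ETH, Exact Cover by 3-Sets with $t$ triples cannot be decided in time $2^{o(t)}$ ([IPZ01]; see [JLL16] for 3-dimensional matching).

Take an instance with $3s\le3t$ elements, and create a vertex for each element. For each triple $\{x,y,z\}$, add a new path $a_xa_ya_z$. For each element $u$ of the triple, add a new vertex $b_u$ adjacent to $a_u$, to $u$ and to a new leaf. The graph has $3k$ vertices, where $k=s+3t$.

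Consider a partition of the graph into paths on three vertices. Each leaf shares its path with $b_u$ and with one of $a_u$ and $u$. Every element lies on such a path. In each gadget, either all three $a$-vertices lie on such paths or none does. Hence the partition exists exactly when there is an exact cover.

Let $c$ be the graph distance truncated at 3, and let $S=V$. Then $OPT\le2$ if the partition exists, and $OPT\ge3$ otherwise.

We can also pad the instance to $n=\lceil2^{k^{1/(1+\gamma)}}\rceil$ points, by attaching new points to one vertex with edges of cost $1/n^2$. The two bounds become $2+1/n$ and $3$, and time polynomial in $n$ is now $2^{o(k)}$. This gives the following result.

**Theorem 5.1.** *Assume ETH, and fix a ratio below $3/2$. No algorithm achieves this ratio for the unrooted k-Tree Cover Problem with $S=V$ in time $2^{o(k)}n^{O(1)}$. For every $\gamma>0$, none achieves it in polynomial time on the instances with $k\le(\log n)^{1+\gamma}$.*

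## 6 Remarks

Our results do not cover the version with vertex-disjoint trees, since copies of pieces and packets create overlaps. Recent bounds for that version are given in [QCLW26].

The dependence of the running time on $\epsilon$ is very large, and we have not optimized it. We do not know whether the factor $\log^\kappa(2k)$ can be removed, which would give a PTAS for $S=V$ and all $k=O(\log n)$.
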